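\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\mun}{\bmu_{\bnu}}
\newcommand{\xbar}{\overline{\mathbf{x}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}_n}
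\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tod}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\eqd}{\overset{d}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\bf\large A short proof of the central limit theorems for products of the (inverse) sample covariance matrix and the sample mean vector in normal location mixtures}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bodnar, Mazur and Parolya established high-dimensional central limit theorems for $\bl^\top\bS\xbar$ and $\bl^\top\bS^{-1}\xbar$, where $\xbar$ and $\bS$ are the sample mean vector and the sample covariance matrix in a matrix-variate location mixture of normal distributions. We prove both theorems by one elementary argument. It uses the classical central limit theorem for an average of independent $2\times2$ matrices and one application of Chebyshev's inequality. No limit distribution of a quadratic form and no exact distribution of either product is required. The argument needs no condition on the location parameters or on the non-zero vector $\bl$. For the second product it also needs no bounds on the spectrum of the population covariance matrix.
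\end{abstract}

\noindent AMS Classification: 62H10, 62E20, 60F05, 60B20

\section{Introduction}

Estimated portfolio weights and discriminant coefficients are obtained by multiplying an inverse sample covariance matrix by a vector of sample means. The product without the inverse arises in the Bayesian treatment of the same problems. Exact distributions under normality were found by \citet{BO11} for the former product and by \citet{BMO13} for the latter. More recent finite-sample results are due to \citet{Y22} and \citet{BKM26}.

\citet*{BMP}, referred to below as BMP, considered a location mixture of matrix-variate normal distributions in which the dimension $p$ may be proportional to the sample size $n$. Their main results, Theorems 1 and 2, are central limit theorems (CLTs) for $\bl^\top\bS\xbar$ and $\bl^\top\bS^{-1}\xbar$. Each is proved in three steps: an exact stochastic representation, a joint CLT for all variables in that representation, and the delta method. For $\bl^\top\bS\xbar$ this involves expanding a quadratic form into non-central $\chi^2$ variables, checking Lindeberg's condition and applying the Cram\'er--Wold device. For $\bl^\top\bS^{-1}\xbar$ it involves results from other papers on partitioned inverse Wishart matrices and on the limit of the non-central $F$-distribution.

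Later work keeps to stochastic representations. \citet{BMMP} use the Lindeberg argument for singular covariance matrices. \citet{BMNP} treat discriminant coefficients, with growth conditions on quadratic forms in place of eigenvalue bounds, while \citet{BDPT} and \citet{JMT} treat portfolio weights.

The present proof rests on two observations. First, once $\xbar$ is fixed, either product involves only a $2\times2$ block of a rotation invariant matrix. That block is an average of i.i.d.\ matrices or the inverse of such an average, and inversion only reverses the sign of the limiting fluctuation. The two theorems therefore have the same proof. Second, the quadratic form in $\xbar$ enters only as a conditional variance. Its limit distribution is irrelevant, and a variance bound replaces both the Lindeberg argument and the CLT for the non-central $F$-distribution.

The individual tools are known. Conditioning on $\xbar$ and passing to a $2\times2$ Wishart matrix is already the first step of BMP for $\bl^\top\bS\xbar$. The law of a block of an inverse Wishart matrix is classical \citep[Theorem 3.2.11]{M82}, and we include its short derivation. \citet{RSZZ} obtain asymptotic normality of estimated precision matrix entries by inverting a $2\times2$ residual covariance matrix. That a conditional variance need only obey a law of large numbers is familiar from martingale CLTs, and \citet{DPZ} apply this principle to inner products of randomly projected vectors. Our contribution is to combine these tools into one short proof of both theorems.

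Section 2 describes the model. Section 3 gives the common argument and then deduces the two CLTs. Section 4 is a summary.

\section{Location mixture of matrix-variate normal distributions}

The $p\times n$ observation matrix is
\begin{equation}\label{model}
\bX=\mun\one^\top+\bSigma^{1/2}\bZ,\qquad \mun=\bmu+\bB\bnu .
\end{equation}
Here $\bmu\in\mathbb{R}^p$, the $p\times q$ matrix $\bB$ and the positive definite matrix $\bSigma$ are deterministic. The matrix $\bZ$ has i.i.d.\ $\N(0,1)$ entries and is independent of the $q$-dimensional random vector $\bnu$. This is the model of BMP, except that $\bnu$ need not have a density. Throughout, $\bl\in\mathbb{R}^p$ is deterministic and non-zero. Limits are taken as $n\to\infty$, and $p,q,\bmu,\bB,\bSigma,\bl$ and the law of $\bnu$ may all depend on $n$. We write $\|\cdot\|$ for the Euclidean and the spectral norm.

Let $\xbar=n^{-1}\bX\one$ and $\bS=(n-1)^{-1}\bX(\bI-n^{-1}\one\one^\top)\bX^\top$. Choose an orthogonal $n\times n$ matrix $\mathbf{O}$ with first column $n^{-1/2}\one$, and write $\bZ\mathbf{O}=(\bz,\bG)$ with $\bG$ of size $p\times(n-1)$. The entries of $(\bz,\bG)$ are again i.i.d.\ $\N(0,1)$. This gives the usual decomposition
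\begin{equation}\label{decomp}
\xbar=\mun+n^{-1/2}\bSigma^{1/2}\bz,\qquad (n-1)\bS=\bSigma^{1/2}\bW\bSigma^{1/2},\qquad \bW=\bG\bG^\top,
\end{equation}
in which $\bnu$, $\bz$ and $\bW$ are independent.

BMP assume the following in both theorems, with constants that do not depend on $p$.
\begin{itemize}
\item[(A1)] The extreme eigenvalues of $\bSigma$ satisfy $0<m_1\le\lambda_{\min}\le\lambda_{\max}\le M_1<\infty$.
\item[(A2)] In an orthonormal eigenbasis of $\bSigma$, the coordinates of $\bmu$, of $\bl$ and of the columns of $\bB$ are bounded in absolute value by $M_2$.
\end{itemize}
We use (A1) only for $\bl^\top\bS\xbar$, and we do not use (A2).

\section{CLTs for the two products}

Define $k$, $\bH$, $\ba$, $\bmm$ and $\bA$ by either row of the table
\[
\begin{array}{l|ccccc}
 & k & \bH & \ba & \bmm & \bA\\ \hline
\text{Case I}\rule{0pt}{14pt} & n-1 & \bW/k & \bSigma^{1/2}\bl & \bSigma^{1/2}\mun & \bSigma\\[1mm]
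\text{Case II } (p<n-1) & n-p+1 & k\bW^{-1} & \bSigma^{-1/2}\bl & \bSigma^{-1/2}\mun & \bI
\end{array}
\]
and put $\by=\bmm+n^{-1/2}\bA\bz$. By \eqref{decomp},
\begin{equation}\label{common}
\bl^\top\bS\xbar=\ba^\top\bH\by\quad\text{in Case I},\qquad
\bl^\top\bS^{-1}\xbar=\frac{n-1}{k}\,\ba^\top\bH\by\quad\text{in Case II}.
\end{equation}
The standardized statistics in Theorems \ref{th1} and \ref{th2} do not change when $\bl$ is multiplied by a positive number, so we assume $\|\ba\|=1$ in all proofs. Let
\[
Q(\bu)=\|\bu\|^2+(\ba^\top\bu)^2,\qquad
\varphi_n(\bu)=\E\exp\{i\sqrt{k}\,\ba^\top(\bH-\bI)\bu\},\qquad \bu\in\mathbb{R}^p .
\]
We first treat a fixed vector $\bu$ in place of $\by$.

\begin{proposition}\label{p1}
In both cases, if $k\to\infty$, then $\sup_{\|\bu\|\le R}|\varphi_n(\bu)-e^{-Q(\bu)/2}|\to0$ for every $R$.
\end{proposition}

\begin{proof}
Let $p\ge2$, and let $\bV=k^{-1}\sum_{j=1}^k\mathbf{g}_j\mathbf{g}_j^\top$ with i.i.d.\ $\mathbf{g}_j\sim\N_2(\mathbf{0},\bI)$. In Case I the upper left $2\times2$ block of $\bH$ has the law of $\bV$. In Case II it has the law of $\bV^{-1}$. Indeed, by block inversion it equals $k(\bG_1\mathbf{P}\bG_1^\top)^{-1}$, where $\bG_1$ consists of the first two rows of $\bG$ and $\mathbf{P}$ projects onto the orthogonal complement of the other rows. The projection is independent of $\bG_1$ and almost surely has rank $(n-1)-(p-2)=k$, so $\bG_1\mathbf{P}\bG_1^\top\eqd k\bV$.

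By the classical CLT, the first row of $\sqrt{k}(\bV-\bI)$ converges in law to $\N_2(\mathbf{0},\operatorname{diag}(2,1))$. So does the first row of $\sqrt{k}(\bV^{-1}-\bI)=-\sqrt{k}(\bV-\bI)\bV^{-1}$, because $\bV\to\bI$ in probability. Hence, in both cases,
\begin{equation}\label{entries}
\sqrt{k}\,(H_{11}-1,\,H_{12})\tod\N_2(\mathbf{0},\operatorname{diag}(2,1)).
\end{equation}

Given $\bu$, choose an orthogonal matrix $\bU$ with $\bU\ba=\be_1$ and $\bU\bu=\alpha\be_1+\beta\be_2$, where $\be_1,\be_2$ are the first two coordinate vectors. Then $\alpha^2+\beta^2=\|\bu\|^2$ and $2\alpha^2+\beta^2=Q(\bu)$. Since $\bU\bG\eqd\bG$, we have $\bU\bH\bU^\top\eqd\bH$, and so
\[
\ba^\top(\bH-\bI)\bu\eqd\alpha(H_{11}-1)+\beta H_{12}.
\]
Thus $\varphi_n(\bu)$ is the characteristic function of the left side of \eqref{entries} at $(\alpha,\beta)$. Convergence in law in $\mathbb{R}^2$ implies uniform convergence of characteristic functions on bounded sets, which proves the claim.

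If $p=1$, the term $\beta H_{12}$ is absent and $H_{11}$ is distributed as $\chi^2_{n-1}/(n-1)$ or $n/\chi^2_{n-1}$. Again $\sqrt{k}(H_{11}-1)\tod\N(0,2)$, and the claim follows in the same way.
\end{proof}

We now substitute the random vector $\by$. The normalizing variance is
\begin{equation}\label{v}
v=\frac{k+1}{n}\|\bA\ba\|^2+\frac{\tr(\bA^2)}{n}+Q(\bmm),
\end{equation}
which is positive and is random only through $\bnu$.

\begin{proposition}\label{p2}
In both cases, if $k\to\infty$ and $\|\bA\|^2/(nv)\to0$ in probability, then
\[
T=\sqrt{k/v}\,\bigl(\ba^\top\bH\by-\ba^\top\bmm\bigr)\tod\N(0,1).
\]
\end{proposition}

\begin{proof}
Put $\bK=\bI+\ba\ba^\top$ and $\bC=\bA\bK\bA$, so that
\[
Q(\by)=\by^\top\bK\by=Q(\bmm)+2n^{-1/2}\bmm^\top\bK\bA\bz+n^{-1}\bz^\top\bC\bz .
\]
Its conditional mean given $\bnu$ is $\overline{Q}=Q(\bmm)+\tr(\bC)/n$. As $\tr(\bC)=\tr(\bA^2)+\|\bA\ba\|^2$, we have $v=\tau^2+\overline{Q}$ with $\tau^2=(k/n)\|\bA\ba\|^2$. The linear and quadratic terms in $\bz$ are uncorrelated given $\bnu$. Using $\|\bK\bmm\|^2\le2Q(\bmm)$ and $\tr(\bC^2)\le2\|\bA\|^2\tr(\bC)$, both of which follow from $\|\bK\|=2$, we get
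\[
\Var(Q(\by)\mid\bnu)=\frac4n\|\bA\bK\bmm\|^2+\frac{2}{n^2}\tr(\bC^2)\le\frac{8\|\bA\|^2}{n}\,\overline{Q}\le\frac{8\|\bA\|^2}{n}\,v .
\]
Let $D=(Q(\by)-\overline{Q})/v$. By Chebyshev's inequality given $\bnu$, for every $\varepsilon>0$,
\[
\mathbb{P}(|D|>\varepsilon)\le\E\min\Bigl\{1,\frac{8\|\bA\|^2}{\varepsilon^2nv}\Bigr\}\to0 .
\]
In particular, $\|\by\|^2/v\le1+D\le2$ with probability tending to one.

Write $T=L+\sqrt{k}\,\ba^\top(\bH-\bI)\by/\sqrt{v}$, where $L=\sqrt{k/(nv)}\,\ba^\top\bA\bz$. For fixed real $t$,
\begin{align*}
\E e^{itT}
&=\E\bigl[e^{itL}\varphi_n(t\by/\sqrt{v})\bigr]
&&\text{(condition on $\bnu$ and $\bz$)}\\
&=\E\bigl[e^{itL}e^{-t^2Q(\by)/(2v)}\bigr]+o(1)
&&\text{(Proposition \ref{p1} with $R=\sqrt2\,|t|$)}\\
&=\E\bigl[e^{itL}e^{-t^2\overline{Q}/(2v)}\bigr]+o(1)
&&\text{(the change is at most $\E\min\{1,t^2|D|/2\}$).}
\end{align*}
Given $\bnu$, the variable $L$ is exactly $\N(0,\tau^2/v)$. Since $\tau^2+\overline{Q}=v$, the last expectation equals $e^{-t^2/2}$. L\'evy's continuity theorem completes the proof.
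\end{proof}

\subsection{CLT for the product with the sample covariance matrix}

Part (b) of the next result is Theorem 1 of BMP, without (A2) and without a rate of convergence for $p/n$.

\begin{theorem}\label{th1}
In model \eqref{model}, put
\[
\sigma^2_{\bnu}(c)=\Bigl[\mun^\top\bSigma\mun+c\,\frac{\tr(\bSigma^2)}{p}\Bigr]\bl^\top\bSigma\bl+(\bl^\top\bSigma\mun)^2+\bl^\top\bSigma^3\bl .
\]
Then
\[
\sqrt{n}\,\sigma^{-1}\bigl(\bl^\top\bS\xbar-\bl^\top\bSigma\mun\bigr)\tod\N(0,1)
\]
in each of the following situations:
\begin{itemize}
\item[(a)] $\lambda_{\max}/\lambda_{\min}=o(\sqrt n)$, the dimension $p$ is arbitrary, and $\sigma=\sigma_{\bnu}(p/n)$;
\item[(b)] {\rm(A1)} holds, $p/n\to c\in[0,\infty)$, and $\sigma=\sigma_{\bnu}(c)$.
\end{itemize}
\end{theorem}

\begin{proof}
In Case I, formula \eqref{v} reads $v=\sigma^2_{\bnu}(p/n)$. Moreover $\|\bA\|=\lambda_{\max}$ and $v\ge\|\bSigma\ba\|^2\ge\lambda_{\min}^2$. Since $k/n\to1$, Proposition \ref{p2} and \eqref{common} give (a). In situation (b),
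\[
\bigl|\sigma^2_{\bnu}(c)/v-1\bigr|\le|c-p/n|\,M_1^2/m_1^2\to0,
\]
so (b) follows from (a) and Slutsky's lemma.
\end{proof}

The condition $o(\sqrt n)$ in (a) cannot be relaxed to $O(\sqrt n)$. Take $p=2$, $\bSigma=\operatorname{diag}(1,\sqrt n)$, $\mun=\mathbf{0}$ and $\bl=\be_1$. Then $\by=(z_1/\sqrt n,z_2)^\top$ and $v\to2$. By \eqref{entries}, $T$ converges in law to $(z_1+z_2z_3)/\sqrt2$ with independent standard normal $z_1,z_2,z_3$. This limit has fourth moment $9/2$, so it is not standard normal.

Avoiding Lindeberg's condition has a further advantage. Its verification in BMP requires every term in the spectral expansion of the quadratic form to carry a vanishing share of the variance. This fails when $\bB=\mathbf{0}$ and $\bl=\bmu$ is one of the unit eigenvectors in that expansion, although (A2) then holds. The proof above covers this case too.

\subsection{CLT for the product with the inverse sample covariance matrix}

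Part (b) of the next result is Theorem 2 of BMP, without (A1) and (A2).

\begin{theorem}\label{th2}
In model \eqref{model}, let $p<n-1$ and put
\[
s^2_{\bnu}=(\bl^\top\bSigma^{-1}\mun)^2+\bl^\top\bSigma^{-1}\bl\,\bigl(1+\mun^\top\bSigma^{-1}\mun\bigr).
\]
\begin{itemize}
\item[(a)] If $n-p\to\infty$, then
\begin{equation}\label{2a}
\sqrt{n-p+1}\;s_{\bnu}^{-1}\Bigl(\frac{n-p+1}{n-1}\,\bl^\top\bS^{-1}\xbar-\bl^\top\bSigma^{-1}\mun\Bigr)\tod\N(0,1).
\end{equation}
\item[(b)] If $p/n=c+o(n^{-1/2})$ with $c\in[0,1)$, and $\tilde\sigma^2_{\bnu}=s^2_{\bnu}/(1-c)^3$, then
\begin{equation}\label{2b}
\sqrt n\,\tilde\sigma_{\bnu}^{-1}\Bigl(\bl^\top\bS^{-1}\xbar-\frac{1}{1-c}\,\bl^\top\bSigma^{-1}\mun\Bigr)\tod\N(0,1).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
In Case II we have $\|\bA\|=1$ and $s^2_{\bnu}=1+Q(\bmm)\ge1$, and \eqref{v} reads
\[
v=\frac{n-p+2}{n}+\frac pn+Q(\bmm)=s^2_{\bnu}+\frac2n .
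\]
So Proposition \ref{p2} applies and $v/s^2_{\bnu}\to1$. With \eqref{common} this gives (a).

For (b), let $T'$ be the left side of \eqref{2a}, and let $\kappa=(n-1)/k=(1-c)^{-1}+o(n^{-1/2})$. The left side of \eqref{2b} equals
\[
(1-c)^{3/2}\kappa\sqrt{\frac nk}\;T'+(1-c)^{3/2}\sqrt n\Bigl(\kappa-\frac1{1-c}\Bigr)\frac{\ba^\top\bmm}{s_{\bnu}} .
\]
The coefficient of $T'$ tends to one, and the second term tends to zero because $|\ba^\top\bmm|\le s_{\bnu}$.
\end{proof}

Both theorems allow $\bnu$ to be any deterministic sequence. Hence they also hold conditionally on $\bnu$, uniformly in its value.

\section{Summary}

Up to a scalar factor, both products are bilinear forms $\ba^\top\bH\by$ with $\bH$ rotation invariant and independent of $\by$. The classical CLT for two entries of $\bH$ and a variance bound for $Q(\by)$ yield Theorems 1 and 2 of BMP with their original centering and scaling. Condition (A2) is unnecessary in both theorems, and (A1) is unnecessary in the second. The dimension and the distribution of the mixing vector are unrestricted.

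\end{document}
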